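\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{examplenonum}{Example}

\newcommand*{\N}{\mathbb{N}}
\newcommand*{\Txt}{\mathbf{Txt}}
\newcommand*{\Inf}{\mathbf{Inf}}
\newcommand*{\Fn}{\mathbf{Fn}}
\newcommand*{\Ex}{\mathbf{Ex}}
\newcommand*{\Conv}{\mathbf{Conv}}
\newcommand*{\SemConv}{\mathbf{SemConv}}
\newcommand*{\Caut}{\mathbf{Caut}}
\newcommand*{\NU}{\mathbf{NU}}
\newcommand*{\SNU}{\mathbf{SNU}}
\newcommand*{\Dec}{\mathbf{Dec}}
\newcommand*{\SDec}{\mathbf{SDec}}
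\newcommand*{\WMon}{\mathbf{WMon}}
\newcommand*{\Mon}{\mathbf{Mon}}
\newcommand*{\SMon}{\mathbf{SMon}}
\newcommand*{\Comp}{\mathrm{Cons}}
\newcommand*{\FIN}{\mathrm{FIN}}
\newcommand*{\CalL}{\mathcal{L}}
\newcommand*{\CalU}{\mathcal{U}}
\newcommand*{\CalF}{\mathcal{F}}
\newcommand*{\simu}{\mathfrak{s}}
\newcommand*{\ps}{\mathrm{pos}}
\newcommand*{\ngt}{\mathrm{neg}}
\newcommand*{\ind}{\mathrm{ind}}
\newcommand*{\inseg}{\sqsubseteq}

\title[The Necessity of Abandoning Correct Hypotheses]{Learning from Informant: \\
The Necessity of Abandoning Correct Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study computable learners that converge to an index for a recursively enumerable language ($\Ex$-learning) when given positive and negative data, called an \emph{informant}. According to the main result of Aschenbach, Kötzing and Seidel, such learners can always be made conservative and strongly decisive. We show that this is false. There is a learnable, uniformly enumerable collection of recursive languages such that every learner for it, on some member, outputs a correct index and later withdraws it. From positive data alone this is known never to be necessary.

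\smallskip
We determine all pairwise relations between the nine standard delayable restrictions in this setting. They form six levels of learning power. Counting the mind changes away from a consistent hypothesis yields an infinite \emph{hierarchy}.

\smallskip
We also prove a \emph{normal form} in which a consistent hypothesis is replaced only by an equivalent one. Consider the delayable restrictions that depend only on the sequence of mind changes, on equalities between the hypothesized languages and on their consistency with the data at the mind changes. Such a restriction costs no learning power if and only if it permits the normal form.

\smallskip
Finally, we show that monotonic learning of functions differs from monotonic learning of their graphs. So delayability does not suffice to make these two settings equivalent.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

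A basic question in \emph{inductive inference} is what reasons a learner needs for changing its mind. In \emph{learning from informant}, introduced in \cite{Gol67}, a computable learner is told for more and more natural numbers whether they belong to an unknown language. After each datum it proposes a program that enumerates a language, called an \emph{index}. It \emph{$\Ex$-learns} the language if its proposals converge to a single correct index.

An informant eventually contradicts every wrong hypothesis. It is therefore natural to expect that a learner can keep each hypothesis until it is contradicted. Such a learner is called \emph{conservative}. The difficulty is that consistency of an index with the data is undecidable. Aschenbach, Kötzing and Seidel \cite[Proposition~4.3]{AKS18} stated that this difficulty can always be overcome, and they derived from this their map of learning restrictions \cite[Theorem~4.6]{AKS18}.\footnote{We cite the version of \cite{AKS18} in which statements are numbered by section.} We show that it cannot always be overcome. A learner may even have to withdraw a hypothesis that is correct.

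\begin{examplenonum}
Let $\CalL$ consist of all finite sets and of all languages $L$ such that $\min(L)$ is an index for $L$ and no three consecutive numbers above $\min(L)$ are missing from $L$. This collection is easy to learn. Reading the data in increasing order, the learner outputs $\min(L)$ until it sees a gap of length three. From then on it guesses the set of positive data observed so far.

When this learner sees the gap, the index $\min(L)$ may happen to be correct for the finite target. One might hope to avoid this accident by using a more careful index in place of $\min(L)$. We prove that no choice of indices avoids it: every learner for $\CalL$ outputs a correct index for some finite target and later withdraws it (Remark~\ref{rem:example}).
\end{examplenonum}

Learners that never withdraw a correct index are called \emph{strongly non-U-shaped}. When learning from \emph{text}, that is, from positive data only, every $\Ex$-learnable collection has such a learner \cite{CM11}. So the additional power of negative data can be fully used only by giving up a property that text learners have at no cost.

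\subsection{Our Contributions}

Call a restriction \emph{free} if every collection that is $\Ex$-learnable from informant can be learned while obeying it. The map in \cite{AKS18} concerns nine restrictions: conservative ($\Conv$), cautious ($\Caut$), decisive and strongly decisive ($\Dec$, $\SDec$), non-U-shaped and strongly non-U-shaped ($\NU$, $\SNU$), and weakly, ordinarily and strongly monotonic learning ($\WMon$, $\Mon$, $\SMon$). All of them are \emph{delayable}, meaning that they survive when hypotheses are postponed. We address two questions.

\begin{enumerate}
\item[1.] How are the nine restrictions related in $\Ex$-learning from informant?
\item[2.] Is there a general criterion for a delayable restriction to be free?
\end{enumerate}

Theorem~\ref{thm:map} answers the first question, see Figure~\ref{fig:map}. Of the six restrictions listed as free in \cite{AKS18}, the three syntactic ones, $\Conv$, $\SDec$ and $\SNU$, are not free. The last two have equal power, and conservative learners have strictly less. Cautious learners can be replaced by strongly decisive ones, but not always by conservative ones. Monotonic learners cannot always be replaced by strongly decisive ones.

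\begin{figure}[h]
\begin{center}
\begin{tikzpicture}[every node/.style={draw=lightgray,line width=2pt,rounded corners,inner sep=6pt}]
\node (top) at (0,0) {$\mathbf{T}\quad\NU\quad\Dec\quad\WMon$};
\node (snu) at (-2,-1.4) {$\SNU\quad\SDec$};
\node (conv) at (-3.4,-2.8) {$\Conv$};
\node (caut) at (-0.6,-2.8) {$\Caut$};
\node (mon) at (2.6,-2.1) {$\Mon$};
\node (smon) at (0,-4.2) {$\SMon$};
\draw (top)--(snu); \draw (top)--(mon);
\draw (snu)--(conv); \draw (snu)--(caut);
\draw (conv)--(smon); \draw (caut)--(smon); \draw (mon)--(smon);
\end{tikzpicture}
\end{center}
\caption{The six levels of $\Ex$-learning from informant. $\mathbf{T}$ stands for no restriction. Restrictions in one box have equal power, lines are proper inclusions read upwards, and no inclusions hold beyond those the lines imply.}
\label{fig:map}
\end{figure}

Allowing a bounded number of exceptions does not make conservativeness free. Let $\Conv_k$ permit at most $k$ mind changes away from a consistent hypothesis. Theorem~\ref{thm:hierarchy} gives
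$$[\Inf\Conv\Ex]\subsetneq[\Inf\Conv_1\Ex]\subsetneq\ldots\subsetneq\bigcup_{k\in\N}[\Inf\Conv_k\Ex]\subsetneq[\Inf\Ex].$$
The witnesses are uniformly enumerable collections of recursive languages.

\medskip
We answer the second question for \emph{profile restrictions} (Definition~\ref{def:profile}). Roughly, these may refer to mind changes, to equality of hypothesized languages, to consistency at the mind changes, and to inclusions between a still consistent hypothesis and a later one. They include all six restrictions just mentioned and every $\Conv_k$. We show that every learnable collection has a learner that replaces a consistent hypothesis only by an equivalent one, and does so at most once for each language it guesses (Theorem~\ref{thm:normal}). This supplies a valid proof that $\NU$, $\Dec$ and $\WMon$ are free. The normal form is optimal: a delayable profile restriction is free if and only if it permits all runs of this form (Theorem~\ref{thm:free}). If the restriction is also semantic, it is free as soon as it permits learning the finite sets.

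\medskip
Conservative learning from informant remains possible for all learnable collections of infinite languages and for all collections $\Ex$-learnable from text. Finally, \cite{AKS18} asks whether delayability is the right assumption for extending the equivalence between learning functions and learning their graphs. We show that it is not sufficient, since the equivalence fails for $\Mon$.

\subsection{Connections to Prior Research}

For learning from text, conservativeness is restrictive by \cite{Ang80} and equivalent to weak monotonicity by \cite{KS95} and \cite{JS98}. Decisiveness is restrictive while non-U-shapedness is not \cite{BCM08}. The complete map is given in \cite{KP16}, where delayability is introduced. There $\Caut$ and $\Conv$ coincide, $\Mon$ lies below $\SDec$, and $\Dec$ lies strictly below $\SNU$. All three relations fail for informant, and the last one is reversed.

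The closest earlier lower bound is in \cite{KKS20}, where $\SNU$ is shown to restrict \emph{iterative} learners from informant. These remember only their previous hypothesis, whereas our learners see all past data. A variant of conservativeness in which only positive data may justify a mind change is said to be restrictive in \cite{OSW86}. We use the more liberal definition of \cite{AKS18}. For behaviorally correct learning from informant, weak monotonicity is shown to be no restriction in \cite{Moh22}. Both \cite{KKS20} and \cite{Moh22} cite the map of \cite{AKS18} as established.

Several of our tools are borrowed. The reduction to total learners on canonical informants and two separating families come from \cite{AKS18}, and they are not affected by our counterexample. The trimmed hypotheses of Section~\ref{sec:normal} are a variant of the hypotheses in the proof of \cite[Proposition~4.3]{AKS18}. Spoiling a hypothesis once it is no longer needed is known as \emph{poisoning}, see \cite{CK10} and \cite{KP16}. Semantic conservativeness is taken from \cite{KSS17}.

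\subsection{Outline}

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:diagonal} contains the diagonal construction behind our main separations, together with the hierarchy. Section~\ref{sec:normal} proves the normal form and characterizes the free delayable profile restrictions. The map is completed in Section~\ref{sec:map}. Section~\ref{sec:compare} turns to text and to function learning.

\section{Informant Learning}
\label{sec:setting}

We fix an acceptable programming system $\varphi$ and let $W_e$ be the domain of $\varphi_e$. The sets $W_e$ are the \emph{languages}. By $W_e^s$ we denote the set of all $x\leq s$ on which $\varphi_e$ halts within $s$ steps. $\FIN$ is the collection of finite sets, and $\ind(D)$ is a canonical index for $D\in\FIN$. We fix a computable pairing bijection $\langle\cdot,\cdot\rangle$ with first projection $\pi_1$. Whenever sets are enumerated uniformly in some parameters, we use s-m-n and padding to compute indices for them injectively from the parameters.

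\subsection{Learners and Learning Restrictions}

An \emph{informant} for $L$ is a function $I\colon\N\to\N\times\{0,1\}$ whose range is the graph of the characteristic function of $L$. We write $I[t]$ for the sequence of its first $t$ values. For a sequence $\sigma$ of labeled numbers, $\ps(\sigma)$ and $\ngt(\sigma)$ are the sets of numbers labeled $1$ and $0$, respectively. A set $A$ is \emph{consistent} with $\sigma$, written $\Comp(\sigma,A)$, if $\ps(\sigma)\subseteq A$ and $\ngt(\sigma)\cap A=\varnothing$.

A \emph{run} is a pair $(h,I)$ of a sequence $h=(h_t)_{t\in\N}$ of indices and an informant. A \emph{restriction} is a predicate on runs, and juxtaposition denotes conjunction. A restriction is \emph{semantic} if it depends only on $I$ and $(W_{h_t})_{t\in\N}$. A \emph{mind change} $h_t\neq h_{t+1}$ is \emph{unforced} if $\Comp(I[t+1],W_{h_t})$.

\begin{definition}
\label{def:restrictions}
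Let $I$ be an informant for $L$. The run $(h,I)$ satisfies $\Ex$ if $h$ converges to an index for $L$. It satisfies $\Conv_k$ if it has at most $k$ unforced mind changes. It satisfies one of the following restrictions if the stated condition holds for all $r\leq s\leq t$.
\begin{align*}
\Conv&: && \Comp(I[t],W_{h_s})\Rightarrow h_s=h_t;\\
\SemConv&: && \Comp(I[t],W_{h_s})\Rightarrow W_{h_s}=W_{h_t};\\
\WMon&: && \Comp(I[t],W_{h_s})\Rightarrow W_{h_s}\subseteq W_{h_t};\\
\Dec&: && W_{h_r}=W_{h_t}\Rightarrow W_{h_r}=W_{h_s};\\
\SDec&: && W_{h_r}=W_{h_t}\Rightarrow h_r=h_s;\\
\NU&: && W_{h_r}=W_{h_t}=L\Rightarrow W_{h_r}=W_{h_s};\\
\SNU&: && W_{h_r}=W_{h_t}=L\Rightarrow h_r=h_s;\\
\Caut&: && \neg(W_{h_t}\subsetneq W_{h_s});\\
\Mon&: && W_{h_s}\cap L\subseteq W_{h_t};\\
\SMon&: && W_{h_s}\subseteq W_{h_t}.
\end{align*}
\end{definition}

Note that $\Conv=\Conv_0$. An $\Ex$-run satisfies $\SNU$ if and only if no mind change follows a correct hypothesis. Each of $\Conv$ and $\SDec$ implies $\SNU$, and $\SMon$ implies both $\Caut$ and $\Mon$.

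A \emph{learner} is a partial computable function $M$ from finite sequences of labeled numbers to $\N$. It \emph{$\beta$-learns} a collection $\CalL$ if, for every informant $I$ for a member of $\CalL$, all values $h_t=M(I[t])$ are defined and $(h,I)$ satisfies $\beta$. The set of $\beta$-learnable collections is denoted by $[\Inf\beta]$. Unless stated otherwise, ``learns'' means ``$\Ex$-learns''. A restriction $\delta$ is \emph{free} if $[\Inf\delta\Ex]=[\Inf\Ex]$.

\subsection{Delayability}

\begin{definition}[\cite{KP16}, \cite{AKS18}]
A restriction $\beta$ is \emph{delayable} if $\beta(h,I)$ implies $\beta(h\circ\simu,I')$ whenever $\simu\colon\N\to\N$ is non-decreasing and unbounded and, for all $t$, every datum in $I[\simu(t)]$ occurs in $I'[t]$.
\end{definition}

Conjunctions of delayable restrictions are delayable. $\Ex$ and the nine standard restrictions are delayable by \cite[Lemma~2.12]{AKS18}, and for $\SemConv$ this is immediate from the definition. For $\Conv_k$, observe that an unforced mind change of $h\circ\simu$ from time $t$ to $t+1$ makes the first mind change of $h$ between times $\simu(t)$ and $\simu(t+1)$ unforced.

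The \emph{canonical} informant for $L$ labels $0,1,2,\ldots$ in this order. The next lemma combines \cite[Lemmas~3.2 and~3.5]{AKS18}.

\begin{lemma}
\label{lem:canonical}
Let $\beta$ be delayable. If $\CalL$ is $\beta$-learnable from canonical informants, then $\CalL$ is $\beta$-learnable from all informants by a total learner.
\end{lemma}
\begin{proof}
Let $M$ be the given learner and assume $\CalL\neq\varnothing$. On an input of length $t$, form the longest initial segment of a canonical informant that the input determines. Output the value of $M$ on the longest prefix of this segment on which $M$ halts within $t$ steps, and $M(\varnothing)$ if there is none. Along an informant for a member of $\CalL$, the length of the prefix used is non-decreasing and unbounded. So delayability applies.
\end{proof}

From now on we therefore let learners act on binary strings. For $X\subseteq\N$, let $X[t]$ consist of the first $t$ bits of the characteristic function of $X$. We write $\sigma\inseg\tau$ if $\sigma$ is an initial segment of $\tau$, and $\sigma\inseg X$ if $\sigma=X[|\sigma|]$. Thus $\sigma\inseg X$ says that $X$ is consistent with $\sigma$.

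\section{Abandoning Correct Hypotheses}
\label{sec:diagonal}

We first describe the idea. Suppose that $M$ learns all finite sets and never withdraws a correct index. Once $M$ has output $q$, it later withdraws $q$ on a finite target $X$ exactly if $X\neq W_q$. So by running $M$ we collect promises of the form $W_q\neq X$.

We enumerate a language $G$ very slowly. Before adding a number $n$, we wait for these promises for all relevant sets with maximum $n$. If $W_q$ then follows $G$ up to $n$, it arrives at a set at which it has promised not to stay. We now pause the enumeration, so that $W_q$ has to move first. As soon as it enumerates a number that is not yet in $G$, we exclude this number from $G$.

\subsection{The Diagonal Construction}

A \emph{header} is a string ending in $11$. The \emph{rank} of a string or set is the number of its initial segments that are headers.

Given a program for a learner $M$ and a header $\eta$, we define strings $\sigma_0\inseg\sigma_1\inseg\ldots$ and stages $s_0<s_1<\ldots$, starting with $\sigma_0=\eta$ and $s_0=0$.

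\medskip\noindent
\emph{Step $j$.} Compute $q_j=M(\sigma_j)$ and the shortest $\alpha_j$ with $\eta\inseg\alpha_j\inseg\sigma_j$ and $M(\alpha_j)=q_j$. In this step, a finite set $X$ is called \emph{dismissed by stage $s$} if
$$\alpha_j\inseg X\quad\text{and}\quad M(X[t])\neq q_j\text{ for some $t$ with }|\alpha_j|\leq t\leq s.$$
Let $n_j=|\sigma_j|+1$. The \emph{tests} of step $j$ are the finitely many sets $X$ with
$$\alpha_j\inseg X\quad\text{and}\quad n_j\in X\subseteq\ps(\sigma_j)\cup\{n_j\},$$
ordered by their codes. Search for the least $s>s_j$ such that
\begin{enumerate}
\item[(A)] $W^s_{q_j}\not\subseteq\ps(\sigma_j)$, or
\item[(B)] every test is dismissed by stage $s$, but $W^s_{q_j}$ is not.
\end{enumerate}
If the search succeeds, let $s_{j+1}=s$. If (A) fails at $s$, let $\sigma_{j+1}=\sigma_j01$, which adds the positive datum $n_j$. If (A) holds, let $y=\min(W^s_{q_j}\setminus\ps(\sigma_j))$. Let $\sigma_{j+1}$ be the first of the two strings
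$$\sigma_j(01)^{y+1},\qquad\sigma_j0(01)^{y+1}$$
that labels $y$ negatively. One of them does, as they share no positive datum beyond $\sigma_j$.

\medskip
Let $G(M,\eta)$ be the union of all $\ps(\sigma_j)$ that get defined. It is enumerable uniformly in $\eta$ and the program for $M$, even if $M$ is partial. It is infinite if and only if every step terminates. In this case its characteristic sequence is $\bigcup_j\sigma_j$, which consists of $\eta$ followed by copies of $01$ and $001$. In particular, $G(M,\eta)$ is always recursive.

\begin{lemma}
\label{lem:diagonal}
Let $M$ be total, let $\eta$ be a header and let $G=G(M,\eta)$. If $G$ is infinite, then $M$ does not learn $G$. If $G$ is finite, there is a finite set $X=X(M,\eta)$ with $\eta\inseg X$ that has the same rank as $\eta$ and satisfies one of the following.
\begin{enumerate}
\item $X\not\subseteq G$ and $M$ does not learn $X$.
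\item There are $t>u\geq|\eta|$ with $W_{M(X[u])}=X$ and $M(X[t])\neq M(X[u])$.
\end{enumerate}
Moreover, uniformly in $M$ and $\eta$ one can compute a sequence of finite sets that converges to $X$ whenever $G$ is finite.
\end{lemma}
\begin{proof}
Let $G$ be infinite and assume that $M$ converges on $G$ to $q$ with $W_q=G$. Choose $j_0$ with $q_j=q$ for all $j\geq j_0$. For these $j$ the strings $\alpha_j$ are all equal to one string $\alpha$, so dismissal means the same in all these steps.

No step $j\geq j_0$ ends with (A), since this would give some $y\in W_q\setminus G$. Hence for all $j\geq j_0$ we have $\sigma_{j+1}=\sigma_j01$, and every test of step $j$ is dismissed by stage $s_{j+1}$. Also, the set
$$D_j=W_q^{s_{j+1}}\subseteq\ps(\sigma_j)$$
is not dismissed by stage $s_{j+1}$.

Since $W_q=G$, we can choose $j\geq j_0$ with $\ps(\sigma_{j_0+1})\subseteq D_j$. Then $\alpha\inseg D_j$, and $\max(D_j)=n_i$ for some $i$ with $j_0\leq i<j$. It follows that $D_j\subseteq\ps(\sigma_i)\cup\{n_i\}$. So $D_j$ is a test of step $i$ and is dismissed by stage $s_{i+1}\leq s_{j+1}$, a contradiction.

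\smallskip
Now let $G$ be finite. Since $M$ is total, the search in some step $j$ runs forever. Let $q=q_j$. As (A) never holds, $W_q\subseteq\ps(\sigma_j)=G$.

If some test of step $j$ is never dismissed, let $X$ be the first such test. Then $M$ converges on $X$ to $q$, while $n_j\in X\setminus G\subseteq X\setminus W_q$. This gives (i).

Otherwise let $X=W_q$. For all large $s$, every test is dismissed by stage $s$ and $W_q^s=X$. As (B) fails, $X$ is dismissed. This gives (ii) with $u=|\alpha_j|$.

In both cases $\eta\inseg X$ and $X\subseteq\ps(\sigma_j01)$. The part of $\sigma_j01$ after $\eta$ starts with $0$ and does not contain $11$. So $X$ has the rank of $\eta$.

\smallskip
To approximate $X$ at stage $s\geq1$, compute the largest $j$ with $s_j<s$. Take the first test of step $j$ that is not dismissed by stage $s$, and take $W^s_{q_j}$ if there is none. If $G$ is finite, this eventually yields $X$.
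\end{proof}

\begin{remark}
\label{rem:example}
Let $M$ be a total learner for the collection in the introductory example. By Kleene's recursion theorem there is $e$ with $W_e=G(M,0^e11)$. This language belongs to the collection, so by Lemma~\ref{lem:diagonal} it is finite. As $M$ learns $\FIN$, alternative (ii) holds. By Lemma~\ref{lem:canonical} the collection is not in $[\Inf\SNU\Ex]$.
\end{remark}

\begin{remark}
The gap in the proof of \cite[Proposition~4.3]{AKS18} is in its last display. There it is known that the data $L[t+1]$ are consistent with a finite set $A$, and that $A$ is an initial subset of an approximation $W^{t_0}_e$. It is concluded that $L[t+1]$ is an initial segment of the canonical informant for $W^{t_0}_e$. However, $A$ and $W^{t_0}_e$ need only agree up to $\max(A)$, while $L[t+1]$ may continue with negative data beyond that point.
\end{remark}

\subsection{The Hierarchy of Unforced Mind Changes}

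We let a header $\eta$ \emph{name} the learner $M_\eta=\varphi_{\pi_1(|\eta|)}$, acting on codes of strings. We write $G_\eta=G(M_\eta,\eta)$ and, where defined, $X_\eta=X(M_\eta,\eta)$. For every learner $M$ and every string $\rho$, some header $\rho0^r11$ with $r\geq1$ names $M$. Its rank exceeds that of $\rho$ by one. Let
$$\CalU_k=\FIN\cup\{G_\eta\mid\eta\text{ is a header of rank at most }k\},\qquad\CalU=\bigcup_{k\in\N}\CalU_k.$$
These are uniformly enumerable collections of recursive languages. On them Lemma~\ref{lem:diagonal} can be applied repeatedly along a single informant.

\begin{lemma}
\label{lem:forcing}
Let $k\geq1$ and let $M$ be a total learner for $\CalU_k$. There are finite sets $X_1,\ldots,X_k$ and times $0<u_1<v_1<\ldots<u_k<v_k$ such that the following holds for $L=X_k$, $h_t=M(L[t])$, $X_0=W_{h_0}$ and all $j$ with $1\leq j\leq k$.
\begin{enumerate}
\item $W_{h_{u_j}}=W_{h_{v_j}}=X_j$, and $h$ has a mind change between $u_j$ and $v_j$.
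\item $L[v_j]\inseg X_j$ and $L[u_j]\not\inseg X_{j-1}$.
\item $h$ is constant from $v_k$ on.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho_0$ be the string of length one that is inconsistent with $X_0=W_{M(\varnothing)}$. Given $\rho_{j-1}$ of rank $j-1$, choose a header $\eta_j=\rho_{j-1}0^r11$ with $r\geq1$ that names $M$. Since $M$ learns $G_{\eta_j}$ and all finite sets, $G_{\eta_j}$ is finite and $X_j=X_{\eta_j}$ satisfies alternative (ii) of Lemma~\ref{lem:diagonal}. Let $u_j\geq|\eta_j|$ be the time $u$ given there.

Choose $v_j>\max(X_j\cup\{u_j\})$ such that $M$ is constant on $X_j$ from time $v_j$ on. Let $\rho_j=X_j[v_j]$, which has rank $j$. Then
$$\rho_0\inseg\eta_1\inseg\rho_1\inseg\ldots\inseg\eta_k\inseg\rho_k\inseg L.$$
This gives (i), (iii) and the first half of (ii). For the second half, $\eta_1$ extends $\rho_0$, and for $j>1$ the header $\eta_j$ contains a positive datum above $\max(X_{j-1})$.
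\end{proof}

\begin{theorem}
\label{thm:hierarchy}
We have
\begin{enumerate}
\item $\CalU_1\in[\Inf\Ex]\setminus[\Inf\SNU\Ex]$,
\item $\CalU_k\in[\Inf\Conv_k\Ex]\setminus[\Inf\Conv_{k-1}\Ex]$ for all $k\geq1$,
\item $\CalU\in[\Inf\Ex]\setminus\bigcup_{k\in\N}[\Inf\Conv_k\Ex]$.
\end{enumerate}
In particular, none of $\Conv$, $\SDec$ and $\SNU$ is free.
\end{theorem}
\begin{proof}
We define a learner for $\CalU_k$. On input $\rho$ it looks for the longest header $\eta\inseg\rho$. If $\eta$ exists, has rank at most $k$, and the part of $\rho$ after $\eta$ does not contain $000$, it outputs the index for $G_\eta$. Otherwise it outputs $\ind(\ps(\rho))$. On an infinite $G_\eta\in\CalU_k$ the first case applies from $\eta$ on. On a finite set the second case applies from some time on. So the learner learns $\CalU_k$. Without the bound on the rank it learns $\CalU$.

If the second case applies to $\rho$, the output on $\rho0$ is the same, and $\rho1$ contradicts this output. So every unforced mind change starts from the first case. For each of the at most $k$ headers that are used, the times of its use form an interval on which the output is constant. Hence there are at most $k$ unforced mind changes.

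Conversely, apply Lemma~\ref{lem:forcing} to a total learner for $\CalU_k$. For each $j$, the first mind change after $u_j$ occurs by time $v_j$ and is unforced. For $j=k$ it withdraws an index for $L$. All negative claims now follow from Lemma~\ref{lem:canonical}.
\end{proof}

The witnesses cannot be indexable families, that is, uniformly decidable ones. Such a family is learned conservatively by always choosing its first member that is consistent with the data \cite{Gol67}.

\section{A Normal Form and the Free Restrictions}
\label{sec:normal}

Lemma~\ref{lem:forcing} forces a learner to guess the same language before and after a mind change. We now show that, as far as profile restrictions can tell, this is the only concession that is needed.

\subsection{Trimmed Hypotheses}

Fix a total learner $M$. For a string $\sigma$ let
$$T_\sigma=\{\tau\mid\sigma\inseg\tau\text{ and }M(\tau')=M(\sigma)\text{ whenever }\sigma\inseg\tau'\inseg\tau\}.$$
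Let $e=M(\sigma)$ and $\tau^0_\sigma=\sigma$. Given $\tau^s_\sigma$, look for the largest $n$ with
\begin{equation}
\label{eq:trim}
|\tau^s_\sigma|<n\leq s,\qquad W_e^s[n]\in T_\sigma,\qquad\text{and}\qquad(n=s\text{ or }n\in W^s_e).
\end{equation}
Let $\tau_\sigma^{s+1}=W_e^s[n]$ if there is such an $n$, and $\tau^{s+1}_\sigma=\tau^s_\sigma$ otherwise. The sets $\ps(\tau^s_\sigma)$ increase with $s$. Let $P_\sigma$ be their union and $p(\sigma)$ an index for it. As every $\tau^s_\sigma$ extends $\sigma$, we have $\sigma\inseg P_\sigma$.

\begin{lemma}
\label{lem:trim}
Let $\sigma$ be a string and $e=M(\sigma)$.
\begin{enumerate}
\item If $W_e[n]\in T_\sigma$ for all $n\geq|\sigma|$, then $P_\sigma=W_e$. In particular, $P_\sigma=L$ if $M$ learns $L$, $\sigma\inseg L$, and $M$ makes no mind change on $L$ after $\sigma$.
\item If $\sigma\inseg\rho\inseg P_\sigma$ and $\rho\notin T_\sigma$, then $P_\sigma=\ps(\rho)$.
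\item If in (ii) also $\ps(\tau^{|\rho|}_\sigma)\neq\ps(\rho)$, then $\ps(\rho)\subseteq W_e$ and $\ngt(\rho)\cap W_e\neq\varnothing$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $W_e$ is infinite, every $n\in W_e$ with $n>|\sigma|$ satisfies the last two conditions of \eqref{eq:trim} for all large $s$. If $W_e$ is finite, $n=s$ satisfies them for all large $s$. In both cases the lengths $|\tau_\sigma^s|$ are unbounded, which gives $P_\sigma=W_e$.

(ii) The assumption of (i) fails, since otherwise $\rho=W_e[|\rho|]\in T_\sigma$. So $W_e[m]\notin T_\sigma$ for some $m\geq|\sigma|$. For all large $s$ we have $W^s_e[m]=W_e[m]$, and then no $n\geq m$ satisfies \eqref{eq:trim}. Hence the strings $\tau_\sigma^s$ reach a final value $\tau\in T_\sigma$, and $P_\sigma=\ps(\tau)$. Both $\tau$ and $\rho$ are initial segments of $P_\sigma$, and only $\tau$ lies in $T_\sigma$. Thus $|\tau|<|\rho|$ and $P_\sigma=\ps(\rho)$.

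(iii) Now $\tau\neq\tau_\sigma^{|\rho|}$. So $\tau=W_e^s[n]$ was chosen by \eqref{eq:trim} at some stage $s\geq|\rho|$. In particular $\ps(\rho)=\ps(\tau)\subseteq W_e$. Since $n<|\rho|\leq s$, the last condition of \eqref{eq:trim} gives $n\in W_e$. Finally $n\in\ngt(\rho)$, because $n<|\rho|$ and $n\notin\ps(\tau)$.
\end{proof}

We say that a learner \emph{adopts} its current input $\sigma$ when it starts to output a hypothesis determined by $\sigma$. In the next proposition and in Theorem~\ref{thm:normal} and Proposition~\ref{prop:inclusions}, this hypothesis is $p(\sigma)$, and it is given up only when the input has left $T_\sigma$. So $M$ changes its mind between any two adoptions. Consequently these learners adopt only finitely many strings on each language that $M$ learns.

\begin{proposition}
\label{prop:infinite}
Every collection of infinite languages in $[\Inf\Ex]$ lies in $[\Inf\Conv\Ex]$.
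\end{proposition}
\begin{proof}
Let $M$ be a total learner for the collection. The new learner first adopts the empty string. Having adopted $\sigma$, it next adopts the first input of the form $\rho1$ with $\sigma\inseg\rho\notin T_\sigma$. By Lemma~\ref{lem:trim}(ii), this input contradicts $P_\sigma$. On an infinite target learned by $M$, the input never leaves $T_\sigma$ for the last adopted $\sigma$. So Lemma~\ref{lem:trim}(i) shows that the final hypothesis is correct.
\end{proof}

Thus every learnable collection splits into two conservatively learnable ones, namely its finite and its infinite members.

\subsection{Normal Runs}

The \emph{blocks} of an $\Ex$-run $(h,I)$ are the maximal intervals of time on which $h$ is constant. We number them $0,\ldots,n$, denote their starting times by $0=t_0<\ldots<t_n$, and let $A_i=W_{h_{t_i}}$.

\begin{definition}
Let $m\geq1$ and $w\in\{1,2\}^m$. An $\Ex$-run is \emph{normal of type $w$} if its blocks can be divided into consecutive groups of sizes $1,w_1,\ldots,w_m$ such that
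\begin{enumerate}
\item $\Comp(I[t_i],A_i)$ for all $i$,
\item $A_i=A_{i+1}$ if blocks $i$ and $i+1$ lie in the same group,
\item $\neg\Comp(I[t_{i+1}],A_i)$ if they lie in different groups.
\end{enumerate}
\end{definition}

In a normal run, $A_i$ is consistent with $I[t_j]$ exactly if the group of $j$ does not come after the group of $i$. Hence $A_i=A_j$ exactly if $i$ and $j$ lie in the same group. In particular, normal runs satisfy $\SemConv$ and $\Dec$, and they withdraw a correct index at most once.

\begin{theorem}
\label{thm:normal}
Every $\CalL\in[\Inf\Ex]$ has a total learner whose runs on the canonical informants for members of $\CalL$ are all normal. In particular,
$$[\Inf\Dec\SemConv\Ex]=[\Inf\Ex].$$
\end{theorem}
\begin{proof}
Let $M$ be a total learner for $\CalL$. The collection of all recursive languages is not in $[\Inf\Ex]$ \cite{Gol67}, so we can fix a recursive $R\notin\CalL$. The new learner outputs an index for $R$ until the input contradicts $R$. Then it alternates between two phases, starting with the first.
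\begin{enumerate}
\item[I.] Adopt the current input $\sigma$ and output $p(\sigma)$. Start phase II at the first input $\rho\notin T_\sigma$.
\item[II.] Output an index for $\ps(\rho)$. Start phase I at the next input that ends in $1$.
\end{enumerate}
By padding, different phases use different indices, and none uses the initial one.

Let $L\in\CalL$. Since $L\neq R$, at least one phase is started. Only finitely many strings are adopted, so there is a last phase. If it is a phase I, its hypothesis is correct by Lemma~\ref{lem:trim}(i). If it is a phase II, then $L=\ps(\rho)$. Thus $L$ is learned.

Each hypothesis is consistent with the input at which it is first output. The initial hypothesis and those of phase II are given up only when they are contradicted. If a hypothesis $p(\sigma)$ is still consistent when it is given up at $\rho$, then $P_\sigma=\ps(\rho)$ by Lemma~\ref{lem:trim}(ii). We group each such block with its successor and let all other blocks form groups of size one. This shows that the run is normal. The last claim follows from Lemma~\ref{lem:canonical}.
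\end{proof}

\subsection{Characterizing the Free Profile Restrictions}

\begin{definition}
\label{def:profile}
The \emph{profile} of an $\Ex$-run records the number of its blocks and, for all blocks $i$ and $j$,
\begin{enumerate}
\item whether $A_i=A_j$,
\item whether $\Comp(I[t_j],A_i)$,
\item in case $i\leq j$ and $\Comp(I[t_j],A_i)$, which inclusions hold between $A_i$ and $A_j$.
\end{enumerate}
A \emph{profile restriction} is a restriction whose truth value on $\Ex$-runs depends only on their profile.
\end{definition}

Examples are $\Conv_k$, $\SemConv$, $\WMon$, $\Dec$, $\SDec$, $\NU$, $\SNU$, bounds on the number of mind changes, and arbitrary conjunctions and disjunctions of these. We do not assume that the dependence on the profile is computable. Note that normal runs of the same type have the same profile.

\begin{theorem}
\label{thm:free}
For every delayable profile restriction $\delta$ the following are equivalent.
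\begin{enumerate}
\item $\delta$ is free.
\item $\CalU\in[\Inf\delta\Ex]$.
\item Every normal run satisfies $\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:hierarchy} shows that (i) implies (ii). Theorem~\ref{thm:normal} and Lemma~\ref{lem:canonical} show that (iii) implies (i).

Assume (ii), and let $M$ be a total learner that $\delta\Ex$-learns $\CalU$. Pad each hypothesis with the starting time of its block. This changes no profile, so we may assume that $M$ never returns to an index it has withdrawn.

Let $w\in\{1,2\}^m$ and apply Lemma~\ref{lem:forcing} with $k=m$. Then $h_{u_j}\neq h_{v_j}$ for all $j$. Define
$$S=\{0\}\cup\{v_1,\ldots,v_m\}\cup\{u_j\mid w_j=2\}$$
and
$$\simu(t)=\begin{cases}\max\{x\in S\mid x\leq t\},&\text{if }t<v_m;\\ t,&\text{otherwise.}\end{cases}$$
By delayability, $h\circ\simu$ with the canonical informant for $L$ satisfies $\delta$. By Lemma~\ref{lem:forcing}, the blocks of this run start exactly at the times in $S$. The first block guesses $X_0$, and for $j=1,\ldots,m$ there follow $w_j$ blocks guessing $X_j$. Part (ii) of that lemma shows that the run is normal of type $w$. Since $\delta$ is a profile restriction, every normal run of type $w$ satisfies $\delta$.
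\end{proof}

For semantic restrictions the test collection $\CalU$ can be replaced by a much simpler one.

\begin{corollary}
A semantic delayable profile restriction $\delta$ is free if and only if $\FIN\in[\Inf\delta\Ex]$.
\end{corollary}
\begin{proof}
One direction is clear. For the other, let $M$ be total and $\delta\Ex$-learn $\FIN$, and let $m\geq1$. Choose $\rho_0$ inconsistent with $W_{M(\varnothing)}$. For $j=1,\ldots,m$, let $X_j=\ps(\rho_{j-1}1)$. Let $\rho_j=X_j[v_j]$, where $v_j>|\rho_{j-1}|$ is a time at which $M$ has converged on $X_j$. Delay the run on $X_m$ as in the previous proof, with $S=\{0,v_1,\ldots,v_m\}$. The result is a normal run of type $(1,\ldots,1)$ that satisfies $\delta$. So all normal runs of such types satisfy $\delta$.

An arbitrary normal run turns into one of these if, in each group of size two, the second index is replaced by the first. As $\delta$ is semantic, all normal runs satisfy $\delta$, and Theorem~\ref{thm:free} applies.
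\end{proof}

\section{Relations between the Nine Restrictions}
\label{sec:map}

Since $\Conv$, $\SDec$ and $\SNU$ are not free, we have to compare them with each other and with $\Caut$, $\Mon$ and $\SMon$.

\subsection{Three Inclusions}

In the first simulation we cancel a hypothesis whenever it looks like an earlier one. The first negative datum serves to keep the cancelled hypotheses apart from the others.

\begin{proposition}
\label{prop:sdec}
We have $[\Inf\SNU\Ex]=[\Inf\SDec\Ex]$.
\end{proposition}
\begin{proof}
As $\SDec$ implies $\SNU$, only one inclusion needs a proof. Let $M$ be total and $\SNU\Ex$-learn $\CalL$. Consider a string $\sigma$ that contains a $0$ and let $z=\min(\ngt(\sigma))$. We say that $\sigma$ is \emph{cancelled at stage} $s\geq|\sigma|$ if $z\in W^s_{M(\sigma)}$, or if
$$W^s_{M(\sigma')}[|\sigma|]=W^s_{M(\sigma)}[|\sigma|]\quad\text{for some }\sigma'\inseg\sigma\text{ with }\sigma\notin T_{\sigma'}.$$
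Define
$$K_\sigma=\begin{cases}\N\setminus\{2^{|\sigma|}3^s\},&\text{if $\sigma$ is first cancelled at stage $s$};\\ W_{M(\sigma)},&\text{if $\sigma$ is never cancelled.}\end{cases}$$
These sets are uniformly enumerable, because $W^s_{M(\sigma)}$ contains no number above $s$.

The new learner guesses $\N$ until the input contains a $0$, and then it adopts this input. Having adopted $\sigma$, it guesses $K_\sigma$. It next adopts the first longer input $\rho$ such that $M(\rho)\neq M(\sigma)$ or $\sigma$ is cancelled at a stage $s\leq|\rho|$.

\smallskip
We show that the languages guessed in a run are pairwise different, which gives $\SDec$. All adopted strings have the same $z$. For the cancelled ones, the sets $K_\sigma$ are pairwise different, differ from $\N$, and contain $z$. For the others, $z\notin K_\sigma$. Finally, let $\sigma'$ be adopted before $\sigma$, with neither ever cancelled. Then $\sigma'$ was given up because of a mind change of $M$, so $\sigma\notin T_{\sigma'}$. If $W_{M(\sigma')}=W_{M(\sigma)}$, then $\sigma$ would be cancelled at every large stage. Hence $K_{\sigma'}\neq K_\sigma$.

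\smallskip
The new learner clearly learns $\N$. Let $L\in\CalL\setminus\{\N\}$, and let $t_0$ be the least time from which $M$ is constant on $L$, with value $e$. By $\SNU$, for each $t<t_0$ there is a number $x_t$ in exactly one of $W_{M(L[t])}$ and $W_e$. Let $n\geq t_0$ exceed $z$, all $x_t$, and the stages at which the $x_t$ are enumerated. Then $L[n]$ is never cancelled, so it is never given up once adopted. Hence there is a last adopted string $\sigma$. It is never cancelled, and $M$ makes no mind change after it. Thus $K_\sigma=W_e=L$.
\end{proof}

The other two inclusions are obtained from a single simulation.

\begin{proposition}
\label{prop:inclusions}
We have
$$[\Inf\SMon\Ex]\subseteq[\Inf\Conv\Ex]\quad\text{and}\quad[\Inf\Caut\Ex]\subseteq[\Inf\SNU\Ex].$$
\end{proposition}
\begin{proof}
Let $M$ be a total learner for $\CalL$. The new learner first adopts the empty string. Having adopted $\sigma$, it outputs $p(\sigma)$. It next adopts the first input $\rho$ with
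$$\rho\notin T_\sigma\quad\text{and}\quad\ps(\tau^{|\rho|}_\sigma)\neq\ps(\rho).$$
Let $L\in\CalL$ and let $\sigma$ be the last string adopted on $L$. If the input never leaves $T_\sigma$, then $P_\sigma=L$ by Lemma~\ref{lem:trim}(i). Otherwise $\ps(\tau^t_\sigma)=\ps(L[t])$ for all large $t$, and again $P_\sigma=L$. So $L$ is learned.

Suppose that on $L$ some $p(\sigma)$ is given up at an input $\rho\inseg P_\sigma$. By Lemma~\ref{lem:trim}(ii) and (iii),
$$P_\sigma=\ps(\rho)\subsetneq W_{M(\sigma)}\quad\text{and}\quad W_{M(\sigma)}\not\subseteq L.$$
If $M$ is strongly monotonic on $L$, the second statement is impossible. So the new learner is conservative. If $M$ is cautious on $L$, it never guesses a proper superset of $L$, and the first statement gives $P_\sigma\neq L$. So the new learner never gives up a correct hypothesis.
\end{proof}

\subsection{Completing the Picture}

Two further separations are needed. Both follow from Lemma~\ref{lem:diagonal}. Call a header \emph{plain} if it is of the form $0^r11$ with $r\geq1$. Every learner is named by a plain header, and every set extends at most one plain header.

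\begin{proposition}
\label{prop:caut}
There is a collection of recursive languages in $[\Inf\Caut\Ex]\setminus[\Inf\Conv\Ex]$.
\end{proposition}
\begin{proof}
For each plain header $\eta$, put into $\CalL$ the set $G_\eta$ if it is infinite, and all finite sets $X$ with $\eta\inseg X$ and $X\not\subseteq G_\eta$. For finite $D$ let
$$C_{\eta,D}=\begin{cases}D\cup\{0\},&\text{if }D\subseteq G_\eta;\\ D,&\text{otherwise.}\end{cases}$$
These sets are uniformly enumerable. The learner guesses $\varnothing$ until it has read a plain header $\eta$. It then guesses $G_\eta$ until $000$ occurs after $\eta$. From then on it guesses $C_{\eta,\ps(\rho)}$ on input $\rho$. This learns $\CalL$.

The number $0$ lies neither in $G_\eta$ nor in any member of $\CalL$. Hence $C_{\eta,D}\not\subseteq G_\eta$, and $C_{\eta,D'}\not\subseteq C_{\eta,D}$ whenever $D\subsetneq D'$ are sets of positive data. So the learner is cautious.

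Now let $M$ be any total learner for $\CalL$, named by the plain header $\eta$. By Lemma~\ref{lem:diagonal}, $G_\eta$ is finite. Alternative (i) would give a member of $\CalL$ that $M$ does not learn, so (ii) holds. Thus $M$ makes an unforced mind change within some string $X_\eta[t]$. For large $y$, this string is an initial segment of $X_\eta\cup\{y\}\in\CalL$. So $M$ is not conservative on $\CalL$.
\end{proof}

For monotonic learning we use that a hypothesis can be made harmless by enlarging it to $\N$.

\begin{lemma}
\label{lem:limit}
From a program for a sequence $(a_t)_{t\geq1}$ of indices one can compute a sequence $(b_t)_{t\geq1}$ with the following property. If $(a_t)$ converges to an index for $L$, then so does $(b_t)$, and $W_{b_t}\in\{L,\N\}$ for all $t$.
\end{lemma}
\begin{proof}
Let $c_r$ be an index that enumerates $W_{a_r}$, and all of $\N$ once it finds $s>r$ with $a_s\neq a_r$. Let $b_t=c_r$ for the least $r$ with $a_r=\ldots=a_t$.
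\end{proof}

\begin{proposition}
\label{prop:mon}
There is a collection of recursive languages in $[\Inf\Mon\Ex]\setminus[\Inf\SNU\Ex]$.
\end{proposition}
\begin{proof}
For each plain header $\eta$ that names a total learner, let $L_\eta=G_\eta$ if this set is infinite, and $L_\eta=X_\eta$ otherwise. Let $\CalL$ consist of these languages. By Lemma~\ref{lem:diagonal}, $M_\eta$ fails to learn $L_\eta$ or violates $\SNU$ on it. So $\CalL\notin[\Inf\SNU\Ex]$.

To learn $\CalL$, guess $\varnothing$ until $\eta$ has been read, and then $G_\eta$ until $000$ occurs after $\eta$. If this happens, the target is $X_\eta$. From then on, output at time $t$ the index $b_t$ that Lemma~\ref{lem:limit} provides for the canonical indices of the approximations to $X_\eta$. This learns $\CalL$. Every hypothesis after $\varnothing$ and $G_\eta$ contains the target, so the learner is monotonic.
\end{proof}

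We can now prove that Figure~\ref{fig:map} is the complete picture.

\begin{theorem}
\label{thm:map}
We have
\begin{enumerate}
\item $[\Inf\delta\Ex]=[\Inf\Ex]$ for $\delta\in\{\NU,\Dec,\WMon\}$;
\item $[\Inf\SDec\Ex]=[\Inf\SNU\Ex]\subsetneq[\Inf\Ex]$;
\item $[\Inf\SMon\Ex]\subsetneq[\Inf\delta\Ex]\subsetneq[\Inf\SNU\Ex]$ for $\delta\in\{\Conv,\Caut\}$;
\item $[\Inf\SMon\Ex]\subsetneq[\Inf\Mon\Ex]\subsetneq[\Inf\Ex]$;
\item $[\Inf\Conv\Ex]$ and $[\Inf\Caut\Ex]$ are incomparable;
\item $[\Inf\Mon\Ex]$ and $[\Inf\delta\Ex]$ are incomparable for $\delta\in\{\Conv,\Caut,\SNU\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:normal}, and the equality in (ii) is Proposition~\ref{prop:sdec}. The other inclusions hold by definition or by Proposition~\ref{prop:inclusions}.

By \cite[Propositions~4.4 and~4.5]{AKS18}, the co-finite sets are not cautiously learnable, and
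$$\{\,2X\cup(2(\N\setminus X)+1)\mid X\text{ finite or }X=\N\,\}$$
is cautiously but not monotonically learnable. Both families are indexable and therefore conservatively learnable. So in terms of learning power, $\Conv$ is contained in neither $\Caut$ nor $\Mon$, and $\Caut$ is not contained in $\Mon$. By Propositions~\ref{prop:caut} and~\ref{prop:mon}, $\Caut$ is not contained in $\Conv$, and $\Mon$ is not contained in $\SNU$. Together with the inclusions, these five facts give all claims of strictness and incomparability.
\end{proof}

\section{Comparison with Text and Function Learning}
\label{sec:compare}

\subsection{Collections Learnable from Text}

A \emph{text} for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. The \emph{content} of a sequence is the set of numbers in it. We write $[\Txt\Ex]$ for the collections $\Ex$-learnable from text. Not all of them are conservatively learnable from text \cite{Ang80}, but all of them are from informant. So the separations of Section~\ref{sec:diagonal} can only be witnessed by collections outside $[\Txt\Ex]$.

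\begin{proposition}
We have $[\Txt\Ex]\subseteq[\Inf\Conv\Ex]$.
\end{proposition}
\begin{proof}
Let $M$ learn $\CalL$ from text. We may assume that $M$ is total \cite{KP16}. For finite sequences $\alpha,\gamma$ over $\N\cup\{\#\}$, say that $\gamma$ \emph{upsets} $\alpha$ if $M(\alpha\gamma)\neq M(\alpha)$. Call $\alpha$ \emph{good} for $L$ if its content lies in $L$ and no sequence with content in $L$ upsets it. By \cite{BB75}, every $L\in\CalL$ has a good sequence. Every such sequence $\alpha$ satisfies $W_{M(\alpha)}=L$, as it extends to a text for $L$.

Let $B_{\alpha,z}=W_{M(\alpha)}\cup\{z\}$ if some sequence with content in $W_{M(\alpha)}$ upsets $\alpha$, and $B_{\alpha,z}=W_{M(\alpha)}$ otherwise. On input $\rho$, call $\alpha$ \emph{refuted} if it is upset by a sequence with code at most $|\rho|$ and content in $\ps(\rho)$. Call $\alpha$ \emph{available} if it has code at most $|\rho|$ and content in $\ps(\rho)$ and is not refuted.

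The new learner guesses $\N$ until it has seen a first negative datum $z$ and some sequence is available. It then chooses the least available $\alpha$ and guesses $B_{\alpha,z}$. It chooses again whenever its current sequence is refuted and some sequence is available.

Let $L\in\CalL\setminus\{\N\}$. The least good sequence is available from some time on, and refuted sequences stay refuted. So the learner settles on a sequence $\alpha$ that is never refuted. This sequence is good, and $B_{\alpha,z}=L$.

The guess $\N$ is given up only when it is contradicted. Suppose that $B_{\alpha,z}$ is given up at $\rho$ and is consistent with $\rho$. Then $z\notin B_{\alpha,z}$, so $\ps(\rho)\subseteq B_{\alpha,z}=W_{M(\alpha)}$. The sequence refuting $\alpha$ therefore has its content in $W_{M(\alpha)}$. This gives $z\in B_{\alpha,z}$, a contradiction.
\end{proof}

\subsection{Functions and Their Graphs}

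For a partial function $f$ let $L_f=\{\langle x,y\rangle\mid f(x)=y\}$. For a set $\CalF$ of total computable functions let $\CalL_\CalF=\{L_f\mid f\in\CalF\}$. A function learner receives the graph of $f\in\CalF$ and has to converge to a program for $f$. It is \emph{monotonic} (\cite{Jan91}, \cite{Wie91}) if the graphs of its hypotheses satisfy $\Mon$ with respect to $L_f$. We write $[\Fn\Ex]$ and $[\Fn\Mon\Ex]$ for the resulting learning powers.

By \cite[Lemma~6.1]{AKS18}, $\CalF\in[\Fn\Ex]$ if and only if $\CalL_\CalF\in[\Inf\Ex]$. The final section of \cite{AKS18} asks whether delayability is the right assumption for generalizing this lemma. The next proposition shows that it does not suffice.

\begin{proposition}
There is a set $\CalF$ of total computable functions with $\CalL_\CalF\in[\Inf\Mon\Ex]$ and $\CalF\notin[\Fn\Mon\Ex]$.
\end{proposition}
\begin{proof}
We identify functions with their sequences of values and let $f_i=i0^\omega$. Suppose that $M=\varphi_i$ is total and, as a function learner, converges on $f_i$. Let $n$ be least such that $M$ is constant on $f_i$ from the input $i0^n$ on. By a fixed dovetailing, search for $m\geq1$ and $x>n+m$ with $\varphi_{M(i0^n1^m)}(x)=1$. Let $g_i=i0^n1^m0^\omega$ for the first pair found, and $g_i=i0^n1^\omega$ if there is none. Both $n$ and the outcome of the search are computable in the limit from $i$. Hence so is an index for $L_{g_i}$. Let $\CalF$ consist of all $f_i$ and all $g_i$ that are defined.

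A language learner for $\CalL_\CalF$ guesses $\varnothing$ until it sees a positive datum $\langle0,i\rangle$. It then guesses $L_{f_i}$ until it has seen a positive datum $\langle y,1\rangle$ with $y\geq1$. In this case the target is $L_{g_i}$, and it continues with the indices from Lemma~\ref{lem:limit}. As in Proposition~\ref{prop:mon}, it is successful and monotonic.

Assume that $M=\varphi_i$ learns $\CalF$ monotonically. By delaying as in Lemma~\ref{lem:canonical}, we may take $M$ to be total. Then $g_i$ is defined and $\varphi_{M(i0^n)}=f_i$. The search succeeds, since otherwise $M$ would learn $i0^n1^\omega$, and this provides a suitable pair. So $g_i=i0^n1^m0^\omega$ and $g_i(x)=0$. On $g_i$, the hypothesis $M(i0^n)$ is right at $x$, while the later hypothesis $M(i0^n1^m)$ is wrong at $x$. This contradicts monotonicity.
\end{proof}

\section{Further Research}

Theorem~\ref{thm:free} does not cover restrictions that refer to inclusions between a hypothesis and an earlier one that has already been contradicted, as $\Caut$ and $\Mon$ do. It would be interesting to find a criterion for these as well. Even for profile restrictions, we have only determined which ones are free, and not how the others compare in general.

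\medskip
With an oracle for the halting problem, consistency is decidable and every learner can be made conservative. We do not know exactly which oracles have this effect.

\medskip
Finally, the simulations in Section~\ref{sec:map} need not preserve the restriction obeyed by the original learner. The power of conjunctions such as $\Conv\SMon$ and $\Caut\SDec$ remains to be determined.

\end{document}
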